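# Time-Averaged Yields of Stiff Master Equations with Known Equilibrium, on All Time Scales in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate constant matrix contraction (RCMC) method sketches the entire trajectory of a stiff master equation. Hemmi, Iwata, and Oki (2024) accelerated its first step and left open the acceleration of its second step, which produces the sketch in cubic time. The sketch also has no tunable accuracy.

This paper shows that a sketch with guaranteed accuracy can be computed in nearly linear time. The input is an irreducible master equation with $n$ states and $m$ non-zero coefficients, together with its stationary distribution. For all $t\ge 0$ simultaneously, we approximate within $\varepsilon$ in the $\ell_1$ norm the yield vector averaged around time $t$ with a gamma weight of relative width $r^{-1/2}$. This takes $\tilde{\mathrm O}(mr^3/\varepsilon)$ expected arithmetic operations. The ratio $\kappa$ of the extreme rates enters only through a power of $\log\log\kappa$.

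Under detailed balance, the output can be made explicit: each state receives a step function with $\mathrm O(r^2\varepsilon^{-1}\log(nr/\varepsilon))$ steps. If, in addition, every octave contains at most $w$ relaxation rates, the averaging can be removed at a cost polynomial in $w/\varepsilon$. It cannot be removed in general, since step functions for the unaveraged yields may need $\Omega(n^{3/2})$ steps in total.

## 1 Introduction

### 1.1 Background

First-order kinetics on a set $V$ of $n\ge2$ states is governed by the *master equation*
$$\dot x(t)=Kx(t),\qquad x(0)=p,$$
where $p$ is a probability vector and $x_v(t)$ is the *yield* of state $v$. We assume the following throughout.

- **(K1)** The off-diagonal entries of $K$ are non-negative, and each column sums to zero.
- **(K2)** $K$ is irreducible, and the probability vector $\pi$ with $K\pi=0$ is given.

Some of our results also use *detailed balance*:

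- **(K3)** $K_{uv}\pi_v=K_{vu}\pi_u$ for all $u,v\in V$.

Connected reaction path networks satisfy all three conditions, with $\pi$ the Boltzmann distribution. We write $m$ for the number of non-zero entries of $K$, set $K_{\max}:=\max_v|K_{vv}|$, and let $\kappa$ be $K_{\max}$ divided by the smallest positive entry of $K$. The networks studied in [8] are sparse and have up to about $10^4$ states, and $\kappa$ can exceed $10^{200}$.

The *rate constant matrix contraction* (RCMC) method of Sumiya et al. [15, 16] was designed for such inputs. In the formulation of Iwata, Oki, and Sakaue [9], Step 1 eliminates $k$ states greedily, and Step 2 computes one snapshot of the yields per eliminated state. Together, the snapshots sketch the whole trajectory. The error bounds in [9] use a weighted $\ell_2$ norm and depend on the spectrum of $K$, so the user cannot prescribe an accuracy. Hemmi, Iwata, and Oki [8] gave a fast and stable implementation of Step 1. They found that Step 2, which takes $\Theta(k^3)$ time with $k$ typically proportional to $n$, then becomes the bottleneck.

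Laplacian solvers offer another route. They approximate $\mathrm e^{tK}p$ under detailed balance [13], and $(I-tK)^{-1}p$ in general [2], at one time $t$. Their cost is $m$ times a polynomial in logarithms such as $\log(tK_{\max})$ and $\log(1/\min_v\pi_v)$. Let $H$ denote the largest of these logarithms up to the time of equilibration. This route is efficient when $H$ is small, but $H$ can be of order $n\log\kappa$. Solvers with entrywise guarantees have also been developed [1, 4, 6], and the almost-linear one [4] still depends polynomially on the logarithm of the range of the weights.

### 1.2 Aim of This Paper

Our aim is to compute the entire trajectory, to a prescribed accuracy, in about the time needed to read $K$.

A better solver for a single time is not enough. On a path whose $v$th forward rate is $100^{-v}$ and whose backward rates are negligible, the yields change substantially on $\Theta(n)$ separate time scales. Even a linear-time solver, called once per scale, takes $\Theta(mn)$ time. Merely writing down $n$ dense snapshots takes $\Theta(n^2)$ time. Both the computation and the output must therefore be shared among the time scales.

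### 1.3 Our Contributions

For an integer $r\ge1$, define the *averaged yield vector*
$$\bar x(t):=\Bigl(I-\frac trK\Bigr)^{-r}p=\mathbb E\bigl[x(t\Gamma)\bigr],$$
where $\Gamma$ is a gamma random variable with mean $1$ and variance $1/r$. This is the classical Erlang approximation of $x(t)$; see, for example, [14]. The parameter $r$ sets the time resolution. The notation $\tilde{\mathrm O}$ hides a fixed power of $\log(nr/\varepsilon)+\log\log(4\kappa)$. The second term is essentially the number of exponent bits needed to store the rates.

Our main result, Theorem 5.1, assumes only (K1) and (K2). In $\tilde{\mathrm O}(mr^3/\varepsilon)$ expected time, it builds a representation of a curve $q$ such that
$$\|q(t)-\bar x(t)\|_1\le\varepsilon\qquad\text{for every }t\ge0 .$$
Any entry $q_v(t)$ can then be read in $\tilde{\mathrm O}(r)$ time.

Under (K3) we obtain three further results.

- Each $q_v$ can be output explicitly as a step function. Its number of steps is logarithmic in $n$ and does not depend on the rates (Theorem 5.3).
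- If each interval $[\lambda,2\lambda]$ with $\lambda>0$ contains at most $w$ eigenvalues of $-K$, the same holds for $x$ itself, at a cost polynomial in $w/\varepsilon$ (Theorem 6.1).
- Without a spectral assumption, step functions for $x$ may need $\Omega(n^{3/2})$ steps (Proposition 6.2).

| Method | Assumptions | Output | Running time |
|---|---|---|---|
| RCMC [8, 9] | (K1)–(K3) | $k$ snapshots, accuracy not tunable | $\Omega(k^3)$ |
| Repeated solves [2] | (K1), (K2) | $\bar x$ at all times | $m(H\log n)^{\mathrm O(1)}$ for fixed $r,\varepsilon$ |
| Theorem 5.1 | (K1), (K2) | $\bar x$ at all times | $\tilde{\mathrm O}(mr^3/\varepsilon)$ |
| Theorem 5.3 | (K1)–(K3) | $\bar x$ as step functions | $\tilde{\mathrm O}(mr^3/\varepsilon)$ |
| Theorem 6.1 | (K1)–(K3), at most $w$ eigenvalues per octave | $x$ as step functions | $\tilde{\mathrm O}(mw^6/\varepsilon^7)$ |

*Table 1: Methods for the entire trajectory.*

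The idea is to follow the *traffic* of each reaction, that is, the expected number of times it has fired. Unlike a yield, traffic only increases with time. After a small perturbation of $p$, a reaction with polynomially small traffic can be deleted. A reaction with polynomially large traffic has equilibrated its two ends, which can be merged. Between these thresholds, the traffic can grow by a factor of $1+\theta$ only $\tilde{\mathrm O}(1/\theta)$ times, however stiff the equation is.

We bisect the logarithmic time axis and keep, in each interval, only the reactions whose traffic is growing within this range. Each reaction then belongs to few intervals. By a maximum principle, the errors accumulate over the levels of the bisection, but not along reaction paths or across time scales.

Several ingredients have precedents. Bisecting a timeline and freezing monotone quantities is used for offline approximate shortest paths [7, 10]. Contraction and deletion inside such a recursion appear in Eppstein's offline spanning tree algorithm [3]. Our merging operation is the compression used in [8], and our single-time solver follows the threshold decay approach of [4, 6].

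### 1.4 Organization

Section 2 introduces potentials and network reductions. Section 3 gives the single-time solver, and Section 4 presents the bisection algorithm. Section 5 derives the trajectory from its output. Section 6 studies the role of averaging, and Section 7 concludes.

## 2 Potentials and Network Reductions

Section 2.1 rewrites the averaged yields in terms of monotone potentials. Section 2.2 collects facts on the matrices involved, and Section 2.3 justifies deletion and merging.

**Notations.** Let $[r]:=\{1,\dots,r\}$ and $\Pi:=\mathrm{Diag}(\pi)$, and let $\mathbf 1$ be the all-one vector. For positive numbers, $a\approx_\sigma b$ means $|\ln(a/b)|\le\sigma$. For vectors, this relation and inequalities are read entrywise. Running times count exact arithmetic operations and comparisons at unit cost. Randomness affects only the running time, not the correctness.

### 2.1 Potentials

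For $h>0$ and $j\in[r]$, define
$$R:=(I-hK)^{-1},\qquad a^{(j)}(h):=\sum_{i=1}^jR^ip,\qquad \Phi^{(j)}(h):=h\,\Pi^{-1}a^{(j)}(h),$$
and put $a^{(0)}=\Phi^{(0)}=0$. We call the vectors $\Phi^{(j)}$ *potentials*. Since $R$ is column-stochastic, $\|a^{(j)}\|_1=j$. Moreover,
$$\bar x(rh)=a^{(r)}(h)-a^{(r-1)}(h).\tag{1}$$

Let $T_j$ be a sum of $j$ independent exponential variables of mean $1$. Since $hR=\int_0^\infty \mathrm e^{-s/h}\mathrm e^{sK}\,\mathrm ds$, we have
$$\Pi\Phi^{(j)}(h)=\mathbb E\int_0^{hT_j}x(s)\,\mathrm ds .$$
Hence **every potential is non-decreasing in $h$**. With $L:=-K\Pi$, the identity $(I-hK)a^{(j)}=p+a^{(j-1)}$ becomes
$$(L+\Pi/h)\,\Phi^{(j)}=p+\Pi\Phi^{(j-1)}/h .\tag{2}$$
The right-hand side is at least $p$ and has $\ell_1$ norm $j$.

### 2.2 Grounded Laplacians

Call a square matrix $M$ a *grounded Laplacian* if its off-diagonal entries are non-positive and all its row and column sums are positive. By (K1) and (K2), $L+\Pi/h$ is one. Principal submatrices of grounded Laplacians are grounded Laplacians. All such matrices below have at most $n$ rows.

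We view $M$ as a network with an extra *ground* vertex $\bot$. A non-zero off-diagonal entry $M_{vu}$ gives an arc $e=(u,v)$ of weight $c_e=-M_{vu}$. The ground arcs $(v,\bot)$ and $(\bot,v)$ have weights $(\mathbf 1^\top M)_v$ and $(M\mathbf 1)_v$. At every vertex, the incoming and outgoing weights are then equal. With the convention $z_\bot=0$,
$$(Mz)_v=\sum_{e=(u,v)}c_e(z_v-z_u),\qquad z^\top Mz=\frac12\sum_{e=(u,v)}c_e(z_u-z_v)^2 .\tag{3}$$
The first identity gives the *maximum principle*: if $z$ attains a positive maximum at $v$, then $(Mz)_v>0$. For a set $X$ of non-ground vertices, we also have
$$\sum_{v\in X}(Mz)_v=\sum_{e=(u,v)\text{ leaving }X}c_ez_u-\sum_{e=(u,v)\text{ entering }X}c_ez_u .\tag{4}$$

**Lemma 2.1.** *A grounded Laplacian $M$ has a non-negative inverse $G$. For $b\ge0$, $\phi=Gb$, and $B\ge\|b\|_1$, the following hold.*

1. *$G_{uv}\le G_{vv}$ and $G_{vu}\le G_{vv}$ for all $u,v$. Hence $b_vG_{vv}\le\phi_v\le BG_{vv}$.*
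2. *$c_e|\phi_u-\phi_v|\le B$ for every arc $e=(u,v)$, including ground arcs.*

*Proof.* By the maximum principle, $Mz\le0$ implies $z\le0$. Thus $G$ exists and is non-negative. The same principle shows that the $v$th column of $G$ attains its maximum at $v$. Applying this also to $M^\top$ gives the first claim.

For the second claim, let $s>0$ and $X=\{v:\phi_v>s\}$. The weights leaving and entering $X$ have equal sums, so we may subtract $s$ from each $\phi_u$ on the right of (4). This gives
$$B\ge\sum_{v\in X}b_v=\sum_{e=(u,v)\text{ leaving or entering }X}c_e|\phi_u-s| .$$
For an arc $(u,v)$ with $\phi_u\ne\phi_v$, take $s$ strictly between the two values and let it tend to $\phi_v$. ∎

We use one external algorithm, the nearly linear-time solver for Eulerian Laplacians, in the following form.

**Theorem 2.2** (Cohen et al. [2]). *Let $M$ be a grounded Laplacian with $m'$ non-zero entries, and let $Q\ge\|M\|_2/\lambda_{\min}((M+M^\top)/2)$ be given. For any $b$ and $\gamma\in(0,1)$, a vector $y$ with $\|y-M^{-1}b\|_2\le\gamma\|M^{-1}b\|_2$ can be computed in $m'\log^{\mathrm O(1)}(nQ/\gamma)$ expected time.*

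To obtain this form, add the ground vertex, which makes the network Eulerian. The weights can be kept in a range polynomial in $nQ/\gamma$ by dropping negligible off-diagonal entries and adding a negligible multiple of $I$. A failed run is detected from its residual and repeated.

### 2.3 Deletion and Merging

To *delete* an arc is to set its off-diagonal entry to zero, leaving the diagonal unchanged. To *merge* along a set of arcs is to replace $M$ and $b$ by $J^\top MJ$ and $J^\top b$. Here the columns of $J$ are the indicator vectors of the *clusters*, which are the weakly connected components formed by those arcs. Both operations preserve grounded Laplacians. We identify a vector on the clusters with the vector on the vertices that is constant on each cluster.

**Lemma 2.3.** *Let $M$ be a grounded Laplacian, $b\ge b_{\min}\mathbf 1>0$, $B\ge\|b\|_1$, $\phi=M^{-1}b$, and $\gamma\in(0,1]$. Let $E_{\mathrm d}$ and $E_{\mathrm m}$ be sets of non-ground arcs $e=(u,v)$ such that*
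$$c_e\phi_u\le\frac{\gamma b_{\min}}{2n}\quad(e\in E_{\mathrm d}),\qquad c_e\phi_u\ge\frac{12nB}{\gamma}\quad(e\in E_{\mathrm m}).$$
*After deleting $E_{\mathrm d}$ and merging along $E_{\mathrm m}$, the new solution $\psi$ satisfies $\psi\approx_\gamma\phi$.*

*Proof.* The matrix $M'$ obtained by deletion satisfies $b\le M'\phi\le(1+\gamma/2)b$. Hence $M'^{-1}b\approx_{\gamma/2}\phi$.

We now merge along one arc at a time. There are fewer than $n$ merges, so it suffices to show that each changes the solution by $\approx_{\gamma/(2n)}$. Let $M$ and $\phi$ now denote the current matrix and solution, and let $e=(u,v)$ be the next arc. The solution has so far changed by a factor less than $3$. Therefore $c_e\phi_u\ge\Lambda B$, where $\Lambda:=4n/\gamma$.

Let $z$ be the change of the solution caused by this merge. The vector $Mz$ vanishes outside $\{u,v\}$, and $\mathbf 1^\top Mz=0$. Since the column sums of $M$ are positive, $z$ is zero or takes both signs. In the latter case, the maximum principle places its maximum and minimum in $\{u,v\}$. Lemma 2.1 thus gives
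$$\max\{|z_u|,|z_v|\}\le|z_u-z_v|=|\phi_u-\phi_v|\le\frac{\phi_u}{\Lambda}\le\frac{\min\{\phi_u,\phi_v\}}{\Lambda-1}.$$
Each vector $y=\phi/(\Lambda-1)\pm z$ is therefore non-negative at $u$ and $v$, and $My\ge0$ at the other vertices. By the maximum principle, $y\ge0$. Hence $|z|\le\phi/(\Lambda-1)$, and the logarithm of each entry changes by at most $1/(\Lambda-2)\le\gamma/(2n)$. ∎

The lemma requires no gap between the merged arcs and the remaining ones. This is why we need no separation of time scales.

## 3 Solving at a Single Time

Theorem 2.2 cannot be applied to (2) directly, because the condition number is unbounded. This section removes that dependence when the entries of the right-hand side have comparable sizes. A maximum spanning tree then predicts every entry of the solution within a polynomial factor.

**Lemma 3.1.** *Let $M$ be a grounded Laplacian with $m'$ non-zero entries, and let $b>0$ satisfy $\|b\|_1\le Q\min_vb_v$. For $\gamma\in(0,1)$, a vector $\tilde\phi\approx_\gamma M^{-1}b$ can be computed in $m'\log^{\mathrm O(1)}(nQ/\gamma)$ expected time.*

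*Proof.* Scale $b$ so that its smallest entry is $1$. Put $\phi=M^{-1}b$ and $P:=24n^3Q/\gamma$.

*Prediction.* Ignoring directions, let $\beta_v$ be the largest $\beta$ such that $v$ is joined to $\bot$ by arcs of weight at least $\beta$. One maximum spanning tree gives all these values. Summing Lemma 2.1(2) along a path yields $\phi_v\le nQ/\beta_v$.

For a lower bound, let $X$ be the component of $v$ formed by the arcs of weight greater than $\beta_v$. It does not contain $\bot$. Apply (4) to the $v$th column of $G=M^{-1}$. By Lemma 2.1(1), we get $1\le n^2\beta_vG_{vv}$, and so $\phi_v\ge1/(n^2\beta_v)$.

*Merging.* Merge along all non-ground arcs $(u,v)$ of weight at least $P\beta_u$. The ends of such an arc have equal $\beta$, so $\beta$ is well defined on clusters. By Lemma 2.3, the solution changes by $\approx_{\gamma/2}$. From now on, $M$, $b$, and $\phi$ refer to the merged system. It satisfies
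$$P^{-1}\le\beta_v\phi_v\le P,\qquad M_{vv}\le n^2P\beta_v .$$

*Windows.* We fix the entries of $\tilde\phi$ in rounds. In a round, let $\beta^*$ be the smallest $\beta_v$ over the unfixed vertices, and let $W$ be the set of unfixed vertices with $\beta_v<P^{10}\beta^*$. Solve
$$(M_{WW}\,y)_v=b_v+\sum_{e=(u,v),\ u\text{ fixed}}c_e\tilde\phi_u\qquad(v\in W)$$
by Theorem 2.2 with accuracy $P^{-11}$. Fix the computed values at the vertices with $\beta_v<P^5\beta^*$. Each vertex takes part in at most two rounds.

Every vertex of $W$ is joined to $\bot$ by at most $n$ arcs of weight at least $\beta^*$. By (3) and the Cauchy–Schwarz inequality, $z^\top Mz\ge\beta^*\|z\|_2^2/(2n^2)$ for $z$ supported on $W$. Also $\|M_{WW}\|_2\le2n^2P^{11}\beta^*$. Hence Theorem 2.2 applies with condition parameter $P^{13}$, which gives the running time.

*Error.* Suppose that the values fixed so far satisfy $\tilde\phi_u\approx_\sigma\phi_u$ with $\sigma\le1$. Let $y^*$ solve the window system with $\phi_u$ in place of $\tilde\phi_u$. Then $y\approx_\sigma y^*$.

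The system for $y^*$ omits only the inflow from unfixed vertices outside $W$, where $\phi_u\le P^{-9}/\beta^*$. The weight entering $v\in W$ from outside $W$ is at most $(M_{WW}\mathbf 1)_v$. Therefore
$$0\le\phi_W-y^*\le (P^{-9}/\beta^*)\mathbf 1 .$$
Since $\|y\|_2\le P^2/\beta^*$, the error of the solver is also at most $P^{-9}/\beta^*$ in each entry.

A newly fixed vertex has $\phi_v\ge P^{-6}/\beta^*$, so its value is correct within $\approx_{\sigma+10P^{-3}}$. There are at most $n$ rounds, and $10nP^{-3}\le\gamma/2$. ∎

## 4 Solving at All Times

This section computes the potentials on a whole grid of times. Section 4.1 describes the algorithm. Sections 4.2 and 4.3 analyze its accuracy and running time.

Fix $r\ge1$, an accuracy $\xi\in(0,1]$, and a grid $0<h_0<\dots<h_N$ with $N=2^D$. We assume that each $h_i$ is computable in $\mathrm O(D)$ operations. In this section we also assume $p\ge\rho\mathbf 1$ for a given $\rho>0$. Set
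$$\theta:=\frac{\xi}{2D+1},\qquad\gamma:=\frac{\theta}{5r},\qquad\eta:=\frac{\gamma\rho^2}{36nr^2}.$$

### 4.1 TrafficBisection

The algorithm visits dyadic index intervals $[i_0,i_1]$, which we call *nodes*. A node receives a *local network* consisting of:

- disjoint clusters $C\subseteq V$ and a list of original arcs between them;
- a matrix $L_{\mathrm{loc}}$ on the clusters, whose off-diagonal part is given by the listed arcs;
- a diagonal matrix $\Pi_{\mathrm{loc}}$ with entries $\pi(C):=\sum_{v\in C}\pi_v$;
- for each $C$ and $j\in[r]$, a source $s^{(j)}_C$ and estimates $\alpha^{(j)}_C,\omega^{(j)}_C$ of the potential at $h_{i_0}$ and $h_{i_1}$.

The *local system* at $h$ is
$$(L_{\mathrm{loc}}+\Pi_{\mathrm{loc}}/h)\,Y^{(j)}=s^{(j)}+\Pi_{\mathrm{loc}}Y^{(j-1)}/h\quad(j\in[r]),\qquad Y^{(0)}=0.\tag{5}$$
We solve it by $r$ successive calls of Lemma 3.1, each with accuracy $\gamma$. The result is correct within $\approx_{r\gamma}$.

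The root $[0,N]$ receives the singletons, $L_{\mathrm{loc}}=L$, and $s^{(j)}=p$. Its estimates are obtained by solving (5) at $h_0$ and $h_N$.

**Algorithm 1** (TrafficBisection at node $[i_0,i_1]$).

1. If $i_1=i_0+1$, record $\hat\Phi^{(j)}_C(i_0):=\alpha_C^{(j)}$ for all $C$ and $j$, and return.
2. Consider each listed arc $e$, with tail in $C$. Call it *idle* if $c_e\omega_C^{(j)}\le\eta$ for some $j$. Call it *saturated* if $c_e\alpha_C^{(j)}\ge1/\eta$ for some $j$.
3. Delete the idle arcs, and then merge along the saturated arcs. A merged cluster receives the sum of the sources, the largest $\alpha^{(j)}$, and the smallest $\omega^{(j)}$ of its parts. Arcs inside a cluster leave the list.
4. *Freeze* every cluster $C$ with $\omega^{(j)}_C\le(1+\theta)\alpha^{(j)}_C$ for all $j$:
   - Record $\hat\Phi^{(j)}_C(i):=\alpha_C^{(j)}$ for $i_0\le i<i_1$.
   - For each listed arc $e$ from $C$ to an unfrozen cluster $C'$, add $c_e\alpha_C^{(j)}$ to $s^{(j)}_{C'}$.
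   - Remove the row, the column, and the arcs of $C$.
5. *Release* every remaining cluster that meets no listed arc. Its row of (5) is a scalar recurrence. Record this recurrence as the definition of $\hat\Phi^{(j)}_C(i)$ for $i_0\le i<i_1$, and remove $C$.
6. If no cluster remains, return. Otherwise, put $i^*=(i_0+i_1)/2$ and solve (5) at $h_{i^*}$ to obtain $\tilde Y^{(j)}$. Let $\mu_C^{(j)}$ be the median of $\alpha_C^{(j)}$, $\tilde Y_C^{(j)}$, and $\omega_C^{(j)}$.
7. Recurse on $[i_0,i^*]$ with estimates $(\alpha,\mu)$ and on $[i^*,i_1]$ with estimates $(\mu,\omega)$.

A record is stored once per node and cluster, not once per index. To read $\hat\Phi_v^{(j)}(i)$, follow the cluster of $v$ through the nodes with $i_0\le i<i_1$ until a record is reached. This takes $\mathrm O(D+r)$ operations.

### 4.2 Accuracy

Let $\sigma_d:=(2d+1)\theta$, so that $\sigma_D=\xi\le1$.

**Lemma 4.1.** *On entry to a node $[i_0,i_1]$ of depth $d$, every cluster $C$, vertex $v\in C$, and $j\in[r]$ satisfy*
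$$\alpha_C^{(j)}\approx_{\sigma_d}\Phi_v^{(j)}(h_{i_0}),\qquad\omega_C^{(j)}\approx_{\sigma_d}\Phi_v^{(j)}(h_{i_1}).\tag{6}$$
*Moreover, $\hat\Phi^{(j)}(i)\approx_\xi\Phi^{(j)}(h_i)$ for all $j\in[r]$ and $0\le i<N$.*

*Proof.* At the root, (6) holds because $r\gamma\le\theta$. Suppose that it holds at a node of depth $d<D$ and at all its ancestors. Fix $h\in[h_{i_0},h_{i_1}]$.

*Deletion and merging.* Lemma 2.1(1), applied to (2), shows that the numbers $\Phi^{(1)}_u(h),\dots,\Phi^{(r)}_u(h)$ are within a factor $r/\rho$ of each other. Consider an arc $e=(u,v)$ labeled at this node or at an ancestor. By (6) and monotonicity, for every $j$ we have
$$c_e\Phi_u^{(j)}(h)\le\frac{3r\eta}{\rho}\le\frac{\gamma\rho}{2n}\ \text{ if $e$ is idle},\qquad c_e\Phi_u^{(j)}(h)\ge\frac{\rho}{3r\eta}\ge\frac{12nr}{\gamma}\ \text{ if $e$ is saturated}.$$
Thus Lemma 2.3 applies to each equation in (2), with $b_{\min}=\rho$ and $B=r$.

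Perform all these deletions and merges on the full recurrence (2), without freezing or releasing anything. Let $\Psi^{(j)}$ be the solution of this *reduced recurrence*. Inverses of grounded Laplacians are non-negative, so relative errors in a right-hand side are not amplified. Induction on $j$ gives
$$\Psi^{(j)}\approx_{j\gamma}\Phi^{(j)}(h).\tag{7}$$
In particular, the true potentials within one cluster agree within $\approx_{2r\gamma}$. Hence (6) holds after Line 3 with $\sigma_d+2r\gamma$ in place of $\sigma_d$.

*Freezing.* By monotonicity and the test in Line 4, the value recorded for a cluster frozen here or at an ancestor approximates $\Phi^{(j)}(h)$ within $\approx_{\sigma_d+2r\gamma+\theta}$. By (7), it approximates $\Psi^{(j)}$ within $\approx_\tau$, where $\tau:=\sigma_d+3r\gamma+\theta$.

After Line 4, system (5) consists of the rows of the reduced recurrence for the remaining clusters, with recorded values substituted at the frozen clusters. Clusters released earlier do not occur in these rows. Each right-hand side is a non-negative combination of $p$, the frozen values, and $Y^{(j-1)}$. Induction on $j$ therefore gives $Y^{(j)}\approx_\tau\Psi^{(j)}$, with the same $\tau$ for every $j$. Thus
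$$Y^{(j)}\approx_{\sigma_d+4r\gamma+\theta}\Phi^{(j)}(h).$$
This also bounds the error of the records made in Line 5.

*Recursion.* Adding the error of the solver gives $\tilde Y^{(j)}\approx_{\sigma_{d+1}}\Phi^{(j)}(h_{i^*})$, since $5r\gamma=\theta$. By monotonicity, $\Phi_v^{(j)}(h_{i^*})$ is the median of the true values at $h_{i_0}$, $h_{i^*}$, and $h_{i_1}$. Taking medians preserves $\approx_{\sigma_{d+1}}$, so (6) holds at both children.

Finally, (6) covers the records made in Line 1 at depth $D$. ∎

### 4.3 Runtime and Numerical Stability

We say that an arc *survives* at a node if it is still listed at Line 6. The estimates may err by much more than $\theta$. The median in Line 6 ensures that these errors cannot make an arc survive too often.

**Lemma 4.2.** *Each original arc survives at no more than $r\bigl(2+4\theta^{-1}\ln(1/\eta)\bigr)$ nodes of any one depth.*

*Proof.* Fix $e=(u,v)$ and $j\in[r]$. To each node that receives a cluster $C\ni u$, assign the open interval $(\alpha_C^{(j)},\omega_C^{(j)})$ as it is on entry. This interval is empty if $\alpha_C^{(j)}\ge\omega_C^{(j)}$.

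Line 3 can only shrink the interval. Lines 6 and 7 give the two children disjoint subintervals of it. Hence the intervals assigned to nodes of equal depth are pairwise disjoint.

Suppose that $e$ survives at a node. Its tail is not frozen, so for some $j$ the assigned interval has logarithmic length greater than $\ln(1+\theta)\ge\theta/2$. Since $e$ is neither idle nor saturated, this interval meets $(\eta/c_e,\,1/(\eta c_e))$, whose logarithmic length is $2\ln(1/\eta)$. At most $2+4\theta^{-1}\ln(1/\eta)$ disjoint intervals have both properties. Summing over $j$ proves the claim. ∎

**Theorem 4.3.** *Assume (K1), (K2), and $p\ge\rho\mathbf 1$. TrafficBisection runs in expected time*
$$mr^2\xi^{-1}\bigl(D+\log(nr/(\xi\rho))\bigr)^{\mathrm O(1)} .$$
*Afterwards, for any $v\in V$, $j\in[r]$, and $0\le i<N$, a value $\hat\Phi_v^{(j)}(i)\approx_\xi\Phi_v^{(j)}(h_i)$ can be read in $\mathrm O(D+r)$ time.*

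*Proof.* The accuracy is given by Lemma 4.1. For the running time, we first check the hypothesis of Lemma 3.1.

Every entry of the right-hand side of (5) is at least $\rho$. An arc that contributes to a source in Line 4 was not saturated on entry. The old and new values of $\alpha^{(j)}$ at its tail approximate the same potential within $\approx_1$, so its contribution is at most $8/\eta$. The term involving $Y^{(j-1)}$ has $\ell_1$ norm at most $3r$. We may therefore take $Q=(1+8m/\eta+3r)/\rho$.

Each cluster passed to a child meets a surviving arc. Up to the logarithmic factors in the statement, a non-root node therefore costs $r$ times the number of arcs surviving at its parent, and the root costs $rm$. Summing Lemma 4.2 over all arcs and depths gives the bound. ∎

The algorithm retains the main numerical feature of the RCMC method. Store each matrix by its arc weights, including those of the ground arcs. Deleting, merging, and freezing then require only additions and multiplications of non-negative numbers. Subtractions of data are confined to the calls of Theorem 2.2. Their condition numbers and required accuracies are polynomial in $n$, $r$, $D$, $1/\xi$, and $1/\rho$, whatever the rates. Our theorems are nevertheless stated in exact arithmetic, and we do not claim a full rounding-error analysis.

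## 5 From Potentials to Trajectories

Section 5.1 chooses the grid and proves the main theorem. Section 5.2 converts the output into explicit step functions.

### 5.1 The Entire Trajectory

**Theorem 5.1.** *Assume (K1) and (K2). Given any probability vector $p$, an integer $r\ge1$, and $\varepsilon\in(0,1/2]$, one can build in $\tilde{\mathrm O}(mr^3/\varepsilon)$ expected time a representation of a curve $q\colon[0,\infty)\to\mathbb R^V$ with*
$$\sup_{t\ge0}\|q(t)-\bar x(t)\|_1\le\varepsilon .$$
*Each entry $q_v(t)$ can be evaluated in $\tilde{\mathrm O}(r)$ time.*

*Proof.* Put $\rho:=\varepsilon/(8n)$ and replace $p$ by $(1-n\rho)p+\rho\mathbf 1$. This changes $\bar x(t)$ by at most $\varepsilon/4$ in the $\ell_1$ norm at every $t$. Below, all quantities refer to the new $p$.

Differentiating $\bar x(t)=R^rp$ with $h=t/r$ gives $\bar x'(t)=KR^{r+1}p$ and $t\bar x'(t)=r(R^{r+1}-R^r)p$. Hence
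$$\|\bar x'(t)\|_1\le\min\{2K_{\max},\,2r/t\}.\tag{8}$$

For late times, expand $\mathrm e^{K/K_{\max}}$ in powers of the stochastic matrix $I+K/K_{\max}$. By irreducibility, all entries of this exponential are at least $\nu:=(3n\kappa)^{-n}$. Thus $\|x(s)-\pi\|_1\le2(1-\nu)^{\lfloor K_{\max}s\rfloor}$. Since $R$ fixes $\pi$ and does not increase $\ell_1$ norms,
$$\|\bar x(rh)-\pi\|_1\le\|Rp-\pi\|_1\le\frac1h\int_0^\infty\|x(s)-\pi\|_1\,\mathrm ds\le\frac{2}{\nu K_{\max}h}.\tag{9}$$

Take the grid
$$h_i:=\frac{\varepsilon}{8rK_{\max}}\Bigl(1+\frac{\varepsilon}{8r}\Bigr)^i,$$
and let $N=2^D$ be the least power of two with $h_{N-1}\ge16/(\nu K_{\max}\varepsilon)$. Then $D=\mathrm O(\log(nr/\varepsilon)+\log\log(4\kappa))$. Each grid point is computed by repeated squaring.

For $t\ge0$, let $i(t)$ be the largest $i<N$ with $rh_i\le t$, or $0$ if there is none. By (8) and (9), $\|\bar x(t)-\bar x(rh_{i(t)})\|_1\le\varepsilon/4$.

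Apply Theorem 4.3 with $\xi:=\varepsilon/(200r)$. Put $\hat a^{(j)}(i):=\Pi\hat\Phi^{(j)}(i)/h_i$ and $\hat a^{(0)}:=0$, and define
$$q(t):=\hat a^{(r)}(i(t))-\hat a^{(r-1)}(i(t)).$$
Since $\|a^{(j)}\|_1\le r$, equation (1) gives $\|q(t)-\bar x(rh_{i(t)})\|_1\le4r\xi$. The three errors sum to less than $\varepsilon$. ∎

### 5.2 Explicit Output by Segment Trees

Under detailed balance, a single state changes significantly only logarithmically often, even if the whole vector changes on $n$ time scales. The reason is the following factorization.

**Lemma 5.2.** *Assume (K1)–(K3). For $v\in V$ and $j\in[r]$, we have*
$$a_v^{(j)}(h)=\sum_{l=1}^jf_l(h)g_l(h),$$
*where each $f_l$ is non-decreasing, each $g_l$ is non-increasing, and all take values in $[0,1]$.*

*Proof.* Run the Markov chain from $p$ together with an independent Poisson clock of mean spacing $h$. Then $(R^ip)_v$ is the probability of being at $v$ at the $i$th ring. Let $Z$ be the number of rings before the first visit to $v$. By the strong Markov property,
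$$(R^ip)_v=\sum_{z=0}^{i-1}\Pr[Z=z]\,(R^{i-z})_{vv}.$$
Summing over $i\le j$ gives the formula with $f_l=\Pr[Z\le j-l]$ and $g_l=(R^l)_{vv}$.

Slowing the clock can only decrease $Z$, so $f_l$ is non-decreasing. By (K3), $K$ is diagonally similar to a symmetric negative semi-definite matrix. Hence $g_l$ is a convex combination of functions $(1+h\lambda)^{-l}$ with $\lambda\ge0$, and it is non-increasing. ∎

**Theorem 5.3.** *Assume (K1)–(K3). Within the time bound of Theorem 5.1, one can output step functions $q_v$ $(v\in V)$ on $[0,\infty)$ such that $\sup_t\|q(t)-\bar x(t)\|_1\le\varepsilon$. Each has $\mathrm O(r^2\varepsilon^{-1}\log(nr/\varepsilon))$ steps.*

*Proof.* Keep the notation of the proof of Theorem 5.1. Fix $v$ and a positive $j\in\{r-1,r\}$, and let $F(i):=\max\{\hat a_v^{(j)}(i),\rho\}$.

Define a step function $\tilde a_v^{(j)}$ greedily, starting from $i=0$. A step that starts at $i$ has value $F(i)$. The next step starts at the first $i'>i$ for which $F(i')\approx_{5\xi}F(i)$ fails. Put $\tilde a^{(0)}:=0$, and output $q(t):=\tilde a^{(r)}(i(t))-\tilde a^{(r-1)}(i(t))$.

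*Accuracy.* We have $\tilde a_v^{(j)}(i)\approx_{6\xi}\max\{a_v^{(j)}(h_i),\rho\}$. Hence $\|\tilde a^{(j)}(i)-a^{(j)}(h_i)\|_1\le n\rho+24r\xi$. Together with the perturbation of $p$ and the grid error, the total is at most $\varepsilon/2+2n\rho+48r\xi\le\varepsilon$.

*Number of steps.* Put $\zeta:=\xi\rho/r$ and
$$A:=\sum_{l=1}^j\max\{f_l,\zeta\}\max\{g_l,\zeta\}.$$
Then $a_v^{(j)}\le A\le a_v^{(j)}+\xi\rho$, so $F(i)\approx_{2\xi}\max\{A(h_i),\rho\}$.

The logarithm of each summand of $A$ has total variation at most $2\ln(1/\zeta)$. Therefore $\ln\max\{A,\rho\}$ has total variation at most $2r\ln(1/\zeta)$. It changes by more than $\xi$ between the starts of consecutive steps. There are thus at most $1+2r\xi^{-1}\ln(1/\zeta)$ steps.

*Finding the steps.* We use the recursion tree as a segment tree. For each node and each cluster it receives, store the minimum and maximum of $\hat\Phi_C^{(j)}(i)/h_i$ over $i_0\le i<i_1$.

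For a frozen cluster, this quantity decreases in $i$. For a released cluster, $y^{(j)}=Y_C^{(j)}/h$ satisfies
$$y^{(j)}=\frac{s_C^{(j)}+\pi(C)\,y^{(j-1)}}{\pi(C)+h\,(L_{\mathrm{loc}})_{CC}},$$
so it is non-increasing in $h$. In both cases the extremes are at the endpoints. At leaves there is only one value. For all other clusters, the extremes are obtained from the two children.

The start of the next step is now found by the usual segment-tree search along the clusters containing $v$, with binary search inside a record. This takes $\tilde{\mathrm O}(r)$ time per step and $\tilde{\mathrm O}(nr^3/\varepsilon)$ time in total. ∎

## 6 The Role of Averaging

Section 6.1 removes the averaging when the relaxation rates are spread out. Section 6.2 shows that some assumption of this kind is necessary for explicit output of nearly linear size.

### 6.1 Unaveraged Yields for Spread-Out Spectra

We use a theorem of Micchelli and Willoughby [11]. If a symmetric matrix $A$ has non-negative entries and eigenvalues $\vartheta_1\le\dots\le\vartheta_n$, then every product $(A-\vartheta_1I)\cdots(A-\vartheta_kI)$ has non-negative entries. The resulting representation by a birth process follows Fill [5] and Miclo [12].

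**Theorem 6.1.** *Assume (K1)–(K3). Suppose that we are given $w\ge1$ such that every interval $[\lambda,2\lambda]$ with $\lambda>0$ contains at most $w$ eigenvalues of $-K$, counted with multiplicity. For $\varepsilon\in(0,1/2]$, step functions $q_v$ $(v\in V)$ with*
$$\sup_{t\ge0}\|q(t)-\mathrm e^{tK}p\|_1\le\varepsilon$$
*can be computed in $\tilde{\mathrm O}(mw^6/\varepsilon^7)$ expected time.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n=0$ be the eigenvalues of $-K$. Apply the cited theorem to $K_{\max}I+\Pi^{-1/2}K\Pi^{1/2}$. It shows that
$$p_k:=\prod_{i\le k}(I+K/\lambda_i)\,p\qquad(0\le k<n)$$
are probability vectors. They satisfy $Kp_{k-1}=\lambda_k(p_k-p_{k-1})$ and $Kp_{n-1}=0$.

Let $Z_t$ be the birth process that starts at $0$ and jumps from $k-1$ to $k$ at rate $\lambda_k$. Then $\mathbb E[p_{Z_t}]$ solves the master equation, so it equals $x(t)$. Consequently,
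$$\|\dot x(t)\|_1\le2\,\mathbb E[\lambda_{Z_t+1}].$$

Fix $s,t>0$. The event $t\lambda_{Z_t+1}\ge s$ is the event $\tau>t$, where $\tau$ is the sum of the holding times whose rates are at least $s/t$. By the assumption on $w$, the reciprocals of these rates sum to at most $2wt/s$. Using $(1-y)^{-1}\le\mathrm e^{2y}$ for $y\in[0,1/2]$, we get
$$\mathbb E\bigl[\mathrm e^{s\tau/(2t)}\bigr]=\prod_{\lambda_i\ge s/t}\Bigl(1-\frac{s}{2t\lambda_i}\Bigr)^{-1}\le\mathrm e^{2w}.$$
Hence $\Pr[t\lambda_{Z_t+1}\ge s]\le\min\{1,\mathrm e^{2w-s/2}\}$. Integrating over $s$ gives $\|t\dot x(t)\|_1\le2(4w+2)\le12w$.

It follows that
$$\|x(t\Gamma)-x(t)\|_1\le\min\{2,\,12w|\ln\Gamma|\}\le24w|\Gamma-1| .$$
Taking expectations gives $\|\bar x(t)-x(t)\|_1\le24w/\sqrt r$. Now apply Theorem 5.3 with $r=\lceil(48w/\varepsilon)^2\rceil$ and accuracy $\varepsilon/2$. ∎

A small $w$ forces the spectrum to occupy at least $(n-1)/w$ octaves. The theorem thus covers the inputs on which octave-by-octave computation is most expensive.

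### 6.2 A Lower Bound on the Output Size

In the next statement, $r=\infty$ stands for $\bar x=x$.

**Proposition 6.2.** *Let $r\in\{1,2,\dots,\infty\}$ and $\ell:=\lfloor\sqrt{\min\{n,r\}}\rfloor$. There are a path on $n$ states satisfying (K1)–(K3) and an initial vector $p$ with the following property. Any step functions with $\sup_t\|q(t)-\bar x(t)\|_1\le1/10$ have at least $\lfloor\ell/1000\rfloor\,n/16$ steps in total.*

*Proof.* We may assume $\ell\ge1000$. Take the path on $\{0,\dots,n-1\}$ with forward rates $1$ and backward rates $1/n$. Let $p$ be uniform on
$$S:=\{v<n/2:\ v\bmod8\ell\in[0,\ell)\},$$
which has at least $n/16$ elements. Put $t_k:=4\ell k$ for $0\le k\le\ell/1000$.

Let $y_k$ be the law at time $t_k\Gamma$ of the forward-only walk on $\mathbb Z$ started from $p$. Its displacement has mean $t_k$ and variance $t_k+t_k^2/r\le\ell^2/100$. The displacement therefore differs from $t_k$ by less than $\ell$ with probability at least $0.99$. On that event, the position modulo $8\ell$ lies in $(-\ell,2\ell)$ for even $k$ and in $(3\ell,6\ell)$ for odd $k$. Thus $\|y_k-y_{k+1}\|_1\ge1.96$. Each $y_k$ is a convolution of $p$, so its entries are at most $1/|S|$.

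The chain on the path can be coupled with this walk until it jumps backward or reaches the end. Each of these events has probability at most $0.01$. Hence $\|q(t_k)-y_k\|_1\le0.14$.

The coordinates on which $q(t_k)$ and $q(t_{k+1})$ agree therefore contribute at most $0.28$ to $\|y_k-y_{k+1}\|_1$. Every other coordinate contributes at most $1/|S|$. At least $|S|$ coordinates must thus change between $t_k$ and $t_{k+1}$, for each of the $\lfloor\ell/1000\rfloor$ consecutive pairs. ∎

For step functions, a polynomial dependence on $r$ is therefore unavoidable, and the unaveraged trajectory can require $\Omega(n^{3/2})$ steps.

## 7 Conclusion

For fixed accuracy and time resolution, the averaged trajectory of an irreducible master equation with a given stationary distribution can be computed on all time scales in nearly linear time. The cost depends on the stiffness only through $\log\log\kappa$. Under detailed balance, each state has a curve of logarithmic size, and the averaging can be dropped when the relaxation rates are spread out. This removes the cubic cost of sketching the trajectory. The output replaces the RCMC snapshots by approximations with guaranteed error; it does not reproduce them.

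The results are theoretical. We have not implemented the algorithm or optimized the powers of $r$, $w$, and $1/\varepsilon$. It remains open whether the unaveraged trajectory of every system with detailed balance can be computed to constant accuracy in $\tilde{\mathrm O}(m\sqrt n)$ time, which would match Proposition 6.2 on sparse networks.
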